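# Near-Linear Time Algorithms for Plane Networks of High-Speed Curves: Exact Polyhedral Distances and Approximate Weber Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Weber problem with high-speed curves asks for a facility in the plane that minimizes the weighted sum of travel times from given demand points. Travel is faster along given lines, rays and segments, which may be entered and left anywhere. For curves of arbitrary directions and speeds, known methods need at least quadratic time to evaluate even one location.

We consider curves that meet only in common end points, and let $n$ be the number of curves and demand points. For a polyhedral gauge with $\delta$ fundamental directions we compute the exact distances from all demand points to a given location in time $O(\delta^2 n\log^9(\delta n))$. For every fixed gauge, a randomized algorithm finds a location of cost at most $1+\varepsilon$ times the optimum in time $O(\varepsilon^{-8}n\log^{10}(n/\varepsilon))$. Neither bound depends on the speeds or coordinates. For the Euclidean norm and segments with $k$-bit rational data we compute the exact distances in time $O(k^2n^{1.96})$. All bounds count operations on real numbers.

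## 1 Introduction

Distances that combine free movement in the plane with a transportation network link planar location to network location. Carrizosa and Rodríguez-Chía [8] studied the Weber problem for networks with fixed access points. Körner and Schöbel [17] allowed access at every point of a set of *high-speed curves*, each with its own speed. For $M$ demand points, $L$ curves and a polyhedral gauge with $\delta$ fundamental directions, they obtained a finite dominating set of size $O(\delta^4L^4M^2)$. They noted that this is too large when there are many curves or directions, and asked whether the network structure of the problem leads to faster algorithms.

The difficulty starts with computing the distances. For the city metric [3], given by the rectangular norm and axis-parallel roads, this is possible in near-linear time [6], [14]. For $n$ non-crossing roads of arbitrary directions and speeds, Bae and Chwa gave a cubic algorithm in the Euclidean case [5] and extended their approach to convex distance functions [4]. El Shawi, Gudmundsson and Levcopoulos [11] improved the Euclidean bound to $O(n^2\log n)$. Their graph, like the graph of [17] for polyhedral gauges, contains the projections of all end points onto all curves. To our knowledge no subquadratic algorithm was known in either setting.

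In this paper we run Dijkstra's algorithm without listing these projections. We assume that curves meet only in common end points, so crossings count towards the size $n=M+L$ of the input. Directions and speeds are arbitrary.

- For every fixed polyhedral gauge, exact single-source distances, and hence exact objective values, are computed in near-linear time (Theorem 7).
- For every fixed gauge, including the Euclidean norm, a randomized algorithm solves the Weber problem up to a factor $1+\varepsilon$ in time near-linear in $n$ and polynomial in $1/\varepsilon$ (Theorem 9). This answers the question of [17] for approximate solutions.
- For the Euclidean norm and segments with rational data of polylogarithmic bit length, exact single-source distances are computed in truly subquadratic time (Theorem 10).

Two geometric facts are central. First, the requirement that a traveler enters a curve before leaving it can be replaced by a test on the direction of the whole trip. Second, a curve is worth entering only if a certain coefficient of it is minimal among the comparable curves crossed on the way. This makes the costs monotone in both ends of the trip.

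Several tools are borrowed. Lemma 2 refines the sliding arguments of [17] and [11]. Adding logarithmically many auxiliary points per object goes back to Clarkson, Kapoor and Vaidya [10]. Dijkstra's algorithm on implicitly given arcs appears in [9] and, with monotone costs, in [13]. The sampling step in Theorem 9 is due to Indyk and Thorup, see [16], [21].

In the scheme of Hamacher and Nickel [15], our problem is $1/\mathbb R^2/(H,\Lambda)/\gamma_H/\sum$. Section 2 defines it, and Section 3 studies shortest paths. Section 4 contains the algorithm for polyhedral gauges, which Section 5 applies to the Weber problem. Section 6 treats exact Euclidean distances, and Section 7 lists what remains open.

## 2 Weber problems with plane networks of high-speed curves

Let $\gamma$ be the gauge of a compact convex set $\mathcal B\subset\mathbb R^2$ with the origin in its interior. Symmetry is not required. If $\mathcal B$ is a polygon, then $\gamma$ is *polyhedral*, and the $\delta$ vertices of $\mathcal B$ are its *fundamental directions*. Let $H$ be a set of $L$ lines, rays and segments with speed factors $\lambda(h)\in\,]0,1[$, and let $\mathcal E(H)$ be the set of their end points.

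**Definition 1.** A *path* is a finite chain of walks and rides. A *walk* from $x$ to $y$ has length $\gamma(y-x)$. A *ride* from $x$ to $y$ requires $[x,y]\subseteq h$ for some $h\in H$ and has length $\lambda(h)\gamma(y-x)$. The *high-speed distance* $\gamma_H(x,y)$ is the infimum of the lengths of the paths from $x$ to $y$.

Given demand points $D=\{a_1,\dots,a_M\}$ with positive weights $w_m$ of sum 1, we want to minimize
$$f_H(x)=\sum_{m=1}^M w_m\,\gamma_H(a_m,x).$$
This function is continuous and has bounded level sets, so it attains its minimum $f^*$.

**Definition 2.** $H$ is *plane* if any two of its curves meet at most in a common end point.

Every set of curves in the model of [17] becomes plane when it is cut at its intersection points, although this may square the number of curves. From now on $H$ is plane and $n=M+L$. Arithmetic operations and comparisons of real numbers take unit time, and so do square roots in Section 6.

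Quadratically many access points can be indispensable. Take the rectangular norm, the points $a_i=(i,0)$, and for $1\le k<M$ the horizontal line $h_k$ at height $k^2/(4M)$ with $\lambda(h_k)=1-k/M$. A path from $a_i$ to $a_{i+j}$ whose highest ride is on $h_k$ has length at least
$$\frac{k^2}{2M}+\Big(1-\frac kM\Big)j=j+\frac{(k-j)^2-j^2}{2M}.$$
Equality requires all horizontal movement to take place on $h_k$. So the shortest path enters $h_j$ directly above $a_i$, and $\binom M2$ different access points are used.

## 3 Shortest paths in high-speed distance

In this section we split shortest paths into pieces with at most one ride. We then prove the two geometric facts mentioned in the introduction (Lemmas 3 and 4).

A *lane* is a curve $h$ together with one of its two directions $v$, scaled so that $\gamma(v)=1$. We denote the lane by $h$ as well and write $\lambda=\lambda(h)$.

**Lemma 1.** *For every lane there are extreme points $d^+,d^-$ of $\mathcal B$, pointing strictly to the left and to the right of $v$, and linear forms $u^+,u^-\le\gamma$ with $u^\pm(v)=\lambda$ and $u^\pm(d^\pm)=1$.*

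*Proof.* The linear forms $u\le\gamma$ make up the polar of $\mathcal B$, and those with $u(v)=\lambda$ form a chord of it. The chord contains an interior point $\bar u$ of the polar, namely $\lambda$ times a form supporting $\mathcal B$ at $v$. Let $u^+$ be the end of the chord for which $u^+-\bar u$ is positive to the left of $v$. As a boundary point of the polar, $u^+$ takes the value 1 at an extreme point $d^+$ of $\mathcal B$. Since $\bar u(d^+)<1$, the vector $d^+$ points to the left. The other end of the chord gives $u^-$ and $d^-$. □

We fix such vectors and call them the *critical directions* of the lane. For a polyhedral gauge they are fundamental directions. For the Euclidean norm they form the angle $\arccos\lambda$ with $v$.

**Definition 3.** A *type* is a pair of signs. For a given lane it selects directions $d,d'\in\{d^+,d^-\}$ and their forms $u,u'$. The *access point* of $p$ is the point $e=p+sd\in h$ with $s\ge0$, if it exists. The *exit point* of $q$ is the point $z=q-td'\in h$ with $t\ge0$, if it exists. If both exist, we write $z-e=bv$, so that
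$$q-p=sd+bv+td',\qquad\text{and put}\quad c_h(p,q):=s+\lambda b+t. \tag{1}$$
If $b>0$, the path $[p,e,z,q]$ is called a *hop*. Its length is $c_h(p,q)$.

For any point $o\in h$, Lemma 1 gives
$$c_h(p,q)=u(o-p)+u'(q-o). \tag{2}$$

Let $V\supseteq\mathcal E(H)$ be finite. A hop from $p\in V$ to $q\in V$ is *tight* if it is a shortest path, is strictly shorter than $\gamma(q-p)$, and contains no point of $V$ other than $p$ and $q$.

**Lemma 2.** *Any two points of $V$ are joined by a shortest path that consists of walks and tight hops between points of $V$.*

*Proof.* We first show, by induction on the number of rides, that every path from $p\in V$ to $q\in V$ can be turned into a chain of walks and hops between points of $V$ without becoming longer. Consecutive walks can be merged. So we may assume that walks, possibly of length zero, alternate with rides of positive length. Without rides there is nothing to show.

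Suppose there is one ride $[e,z]$, on the lane $h$. Let $e^*$ be the point where $p$ reaches the line through $h$ in a critical direction, and let $u$ be the corresponding form. The convex function $r\mapsto\gamma(e^*+rv-p)-\lambda r$ is minimal at $r=0$, because it is at least $u(e^*-p)=\gamma(e^*-p)$. So we may move $e$ towards $e^*$ until it reaches $e^*$, or $z$, or an end point of $h$. In the second case the ride disappears. In the third case we split off the walk from $p$ to $e\in V$, and $e$ is its own access point. We then treat $z$ in the same way.

Now suppose there are at least two rides. Let the first end at $z\in h$ and the second start at $e\in h'$. If $z$ or $e$ lies in $V$, we split the path there. If $h$ and $h'$ are the same curve, we replace both rides and the walk between them by one ride. Otherwise $z\neq e$, since $H$ is plane. Move $z$ and $e$ along their curves with constant velocities, not both zero, such that $e-z$ keeps its direction. This is possible because the two velocities are subject to one linear equation.

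The length of the path changes affinely until a ride or the walk shrinks to a point, or $z$ or $e$ reaches an end point. One of these events occurs in at least one direction of the motion. As lengths are nonnegative, we can reach an event without increasing the length. Afterwards there are fewer rides, or one of $z,e$ lies in $V$. This completes the induction.

There are finitely many walks and hops between points of $V$, so some chain of them is a shortest path. A shortest path visits no point twice. Choose a shortest chain with as many pieces of positive length as possible. None of its hops contains a third point of $V$, since it could be split there. Finally, replace every hop of length $\gamma(q-p)$ by a walk. □

Formula (2) separates $p$ from $q$, but for $b<0$ its value may be smaller than $\gamma_H(p,q)$. The condition $b\ge0$ involves $p$, $q$ and the position of $h$. We replace it by a condition in which the position of $h$ does not occur.

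**Lemma 3.** *For a lane and a type, define one or two cones $C$ as follows. If $d,d'$ are linearly independent, subscripts denote coordinates in the basis $d,d'$.*

- *(I) If $d,d'$ are parallel, $C=\mathbb Rd+\mathbb R_{\ge0}v$.*
- *(II) If $v_1,v_2>0$, $C=\{x: x_1\ge0,\ x_2\ge0\}$.*
- *(III) If $v_1,v_2<0$, the cones are $\{x:x_1\le0\}$ and $\{x:x_2\le0\}$.*

*One of these cases applies. If $p$ has an access point, $q$ has an exit point, and $q-p$ lies in one of the cones, then $c_h(p,q)\ge\gamma_H(p,q)$. For every tight hop, $q-p$ lies in one of the cones.*

*Proof.* Independent directions $d,d'$ lie on opposite sides of $v$, so $v_1$ and $v_2$ are nonzero and have the same sign. If $b\ge0$, then $c_h(p,q)$ is the length of a path and the inequality holds. In case (I), $q-p\in C$ is equivalent to $b\ge0$. In the other cases put $x=q-p$. By (1),
$$x_1=s+bv_1,\qquad x_2=t+bv_2,\qquad c_h(p,q)=x_1+x_2+b(\lambda-v_1-v_2).$$

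In case (II), $b>0$ implies $x\in C$. Moreover $v_1+v_2\ge\gamma(v)>\lambda$. So if $x\in C$ and $b<0$, then $c_h(p,q)\ge x_1+x_2\ge\gamma(x)\ge\gamma_H(p,q)$.

In case (III), each of $x_1\le0$ and $x_2\le0$ implies $b\ge0$. If $x_1,x_2,b>0$, then $c_h(p,q)>x_1+x_2\ge\gamma(x)$, and the hop is not tight. □

A *class* consists of a type and all lanes for which this type selects the same vectors $d,d'$. The lanes of a class have the same cones. For each class fix linear forms $u_0,u_0',\xi,\eta$ with
$$u_0(d)=u_0'(d')=1,\qquad \xi(d)=\eta(d')=0,$$
such that $\xi(v)>0$ and $\eta(v)>0$ for all its lanes. This is possible because the type determines on which sides of $d$ and $d'$ the vector $v$ lies. Then $u=u_0+\alpha_h\xi$ and $u'=u_0'+\beta_h\eta$ for certain numbers $\alpha_h,\beta_h$. With $\omega_h=u(o)-u'(o)$, formula (2) becomes
$$c_h(p,q)=\big(-u_0(p)-\xi(p)\,\alpha_h\big)+\omega_h+\big(u_0'(q)+\eta(q)\,\beta_h\big). \tag{3}$$

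**Lemma 4.** *Let $[p,e,z,q]$ be a tight hop on $h$, and let $g$ be a lane of the same class. If $g$ meets $]p,e]$, then $\alpha_h\le\alpha_g$. If $g$ meets $[z,q[$, then $\beta_h\le\beta_g$.*

*Proof.* Let $g\ne h$ have direction $v_g$, and let $y\in g\,\cap\,]p,e]$. Then $y\notin V$, so $y$ is not an end point of $g$, and $y\ne e$. For small $r>0$ put
$$y'=y+r\,v_g/\xi(v_g),\qquad e'=e+r\,v/\xi(v).$$
Then $y'\in g$, $e'\in[e,z]$, and $e'-y'$ is a positive multiple of $d$. The part of the hop from $y$ to $e'$ has length $u_0(e'-y)+\alpha_hr$. Riding from $y$ to $y'$ and walking to $e'$ has length $u_0(e'-y)+\alpha_gr$. Since the hop is a shortest path, $\alpha_h\le\alpha_g$.

For $y\in g\cap[z,q[$, compare in the same way with the path that leaves $h$ at $z-rv/\eta(v)$, walks to $y-rv_g/\eta(v_g)$ and rides to $y$. □

## 4 Implicit discretization for polyhedral gauges

We first describe a compressed representation of arcs that Dijkstra's algorithm can use directly. We then show that all walks and tight hops have such a representation of near-linear size.

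We need a standard property of two-level range trees [7]. Given two linear forms and $N$ points, there is a family of *canonical sets* with each point in $O(\log^2N)$ of them, such that the points satisfying given bounds on the two forms are a union of $O(\log^2N)$ canonical sets. Applying this to the sets $q-C$ gives the following.

**Lemma 5.** *Let $C$ be an intersection of at most two half-planes, and let $U$ be a set of $N$ points. The pairs $(p,q)\in U^2$ with $q-p\in C$ are a union of products $P\times Q$ in which every point occurs $O(\log^2N)$ times. The products can be found in time $O(N\log^2N)$.*

**Definition 4.** A *table* is a list of triples $(\alpha_i,\omega_i,\beta_i)$, $i=1,\dots,\ell$, with two partitions of the indices, one into *$\alpha$-intervals* and one into *$\beta$-intervals*. The sequence $\alpha_i$ must be weakly monotone on each $\alpha$-interval, and $\beta_i$ on each $\beta$-interval.

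A *bundle* over a table is a set of tails and heads, and its *size* is their number. A *tail* consists of a vertex $p$, an $\alpha$-interval $I$ and numbers $a,\xi$. A *head* consists of a vertex $q$, a $\beta$-interval $J$ and numbers $a',\eta$. For every tail, every head and every $i\in I\cap J$, the bundle represents an arc from $p$ to $q$ of length
$$(a+\xi\alpha_i)+\omega_i+(a'+\eta\beta_i).$$

Many small bundles may share one long table. The next lemma pays for such a table only once.

**Lemma 6.** *Let the arcs of a directed graph be given by bundles and have nonnegative lengths. Let $S$ be the sum of the number of vertices, the lengths of the tables and the sizes of the bundles. Then the distances from one vertex to all others can be computed in time $O(S\log^3S)$.*

*Proof.* We run Dijkstra's algorithm. It suffices to maintain, for every bundle, the smallest value of $\operatorname{dist}(p)$ plus arc length over its arcs from a settled vertex $p$ to an unsettled vertex. These values are kept in a heap.

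Fix a bundle of size $m$. Let $F_i$ be the minimum of $\operatorname{dist}(p)+a+\xi\alpha_i$ over the settled tails with $i\in I$. Let $G_i$ be the minimum of $a'+\eta\beta_i$ over the unsettled heads with $i\in J$. We need $\min_i(F_i+\omega_i+G_i)$. Every index has a *tail label* attaining $F_i$ and a *head label* attaining $G_i$. If there is no candidate, the label is blank and the value is $\infty$.

**Changes of the labels.** On an $\alpha$-interval, $F_i$ is a lower envelope of lines evaluated along a monotone sequence. The same holds for $G_i$ on a $\beta$-interval. We maintain the nonempty envelopes in time $O(\log^2S)$ per update [20], regarding their pieces as half-open intervals.

Settling a tail inserts a line, which takes over at most one interval of indices. Settling a head deletes a line. Its piece is divided among its two neighbors and lines that were not on the envelope before, and such a line stays on the envelope until it is deleted. So, starting from blank labels, the labels change by $O(m)$ *assignments* in total. Each assignment gives all indices of an interval the same tail label or the same head label.

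**Queries.** Given a tail with number $\xi$ and a subinterval $I'$ of its $\alpha$-interval, we want $\min_{i\in I'}(\xi\alpha_i+\omega_i+G_i)$. Build a balanced binary tree over the table. At each node $\nu$ store the lower envelope of the planes $(\xi,\eta)\mapsto\xi\alpha_i+\omega_i+\eta\beta_i$, $i\in\nu$, with a point location structure [7]. This takes time $O(\ell\log^2\ell)$, once per table.

For the bundle we maintain only a subtree containing the root, such that the head label is constant on each of its leaves. Put
$$\phi_\nu(\xi)=\min_{i\in\nu}(\xi\alpha_i+\omega_i+G_i).$$
At or below a leaf of the subtree, one point location evaluates $\phi_\nu$. Let $\nu$ be an inner node of the subtree that lies within an $\alpha$-interval. All slopes $\alpha_i$ in one child are at most all slopes in the other. Hence the difference of the children's functions is monotone, unless one of them is identically $\infty$. So the better child changes at most once as $\xi$ runs through the sorted numbers of the bundle's tails. We store the position of this change.

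For these $\xi$, one descent and one point location evaluate $\phi_\nu(\xi)$ in time $O(\log S)$. A query therefore takes time $O(\log^2S)$. An assignment of head labels creates or changes $O(\log S)$ nodes of the subtree. Their positions are recomputed from the bottom up by binary search, in total time $O(\log^3S)$. A symmetric structure returns $\min_{i\in J'}(F_i+\omega_i+\eta\beta_i)$ for a head and a subinterval $J'$ of its $\beta$-interval.

**The minimum.** We partition the indices into intervals, called *blocks*, such that at least one of the two labels is constant on each block. The minimum of $F_i+\omega_i+G_i$ over a block is then $\infty$ or is given by one query. We keep these minima in a heap.

After an assignment, we delete the blocks inside its interval, shorten the blocks that overlap its ends, and add the interval as a new block. At most three minima have to be recomputed, and no label in any other block has changed. Thus the bundle costs time $O(m\log^3S)$ altogether. □

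We come to the main result.

**Theorem 7.** *Let $\gamma$ be a polyhedral gauge with $\delta$ fundamental directions, let $H$ be plane, and let $x\in\mathbb R^2$. All distances $\gamma_H(x,a_m)$ and $\gamma_H(a_m,x)$, and hence $f_H(x)$, can be computed exactly in time $O(\delta^2n\log^9(\delta n))$.*

*Proof.* It suffices to treat distances from $x$, since reversing all paths amounts to replacing $\mathcal B$ by $-\mathcal B$. We may also assume that all curves are segments. Indeed, project a bounding box of $D\cup\{x\}\cup\mathcal E(H)$ onto an unbounded curve along the critical directions of its two lanes. By Lemma 2, the curve can be shortened to a segment containing these projections.

**The vertices.** For a fundamental direction $d$, the lines parallel to $d$ through $\mathcal E(H)$ cut the plane into strips. Let $T_d$ be the segment tree [7] over the bounded strips. Its nodes are closed *slabs*, and every point lies in $O(\log n)$ of them. We store each curve in $T_d$ for each of its at most four critical directions $d$. It is stored at $O(\log n)$ slabs, each of which it crosses completely, and these slabs cover it. The points where it meets their boundaries are its *cut points*. Let $V$ consist of $x$, $D$ and all cut points. Then $V\supseteq\mathcal E(H)$ and $|V|=O(n\log n)$.

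We build a graph with nonnegative arc lengths on $V$ and some auxiliary vertices. Every arc from $p\in V$ to $q\in V$, and every pair of arcs from $p$ to $q$ through an auxiliary vertex, will have length at least $\gamma_H(p,q)$. Every walk and every tight hop will be represented with its own length. By Lemma 2, distances in the graph then equal $\gamma_H$ on $V$.

The ride of a tight hop has no point of $V$ in its interior. So it lies in a segment $[o,o']$ between consecutive cut points of its curve. This segment lies in slabs $\sigma\in T_d$ and $\sigma'\in T_{d'}$ at which the curve is stored. As $\sigma$ is parallel to $d$ and $\sigma'$ is parallel to $d'$, we have $p\in\sigma$ and $q\in\sigma'$. Call the hop *local* if $q\in\sigma$ or $p\in\sigma'$.

**Walks.** The gauge is linear on each of the $\delta$ cones between neighboring fundamental directions. For each cone, Lemma 5 gives bundles over a table of length one that represent these walks.

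**Local hops.** Fix a class and a slab $\sigma$ of $T_d$ or $T_{d'}$. The lanes of the class stored at $\sigma$ do not cross, so we can number them $h_1,\dots,h_\ell$ in their order along the slab.

For $p\in V\cap\sigma$, consider the lanes met within $\sigma$ by the open ray $p+\mathbb R_{>0}d$. The ray meets each lane at most once. If it meets $h_i$ and $h_k$, it meets every $h_j$ with $i<j<k$ in between. So the indices form an interval, which the ray traverses upwards or downwards. We find this interval by binary search and split it into $O(\log n)$ dyadic intervals, each oriented in the order of traversal. For each lane containing $p$ we add its index as an interval of length one, with either orientation. These are the *access intervals* of $p$. The *exit intervals* of $q$ are defined in the same way from the ray $q-\mathbb R_{>0}d'$.

Choose a length and an orientation for access intervals, and a length and an orientation for exit intervals. There are $O(\log^2n)$ choices, and each defines two partitions of $\{1,\dots,\ell\}$ into oriented dyadic intervals. Keep a lane $h$ if

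- $\alpha_h\le\alpha_g$ for all lanes $g$ preceding it in its interval of the first partition, and
- $\beta_h\le\beta_g$ for all lanes $g$ preceding it in its interval of the second partition.

The triples $(\alpha_h,\omega_h,\beta_h)$ of the kept lanes form a table.

Apply Lemma 5 to $V\cap\sigma$ and each cone of the class. For each product $P\times Q$ and each table, form a bundle. Its tails are the access intervals of points of $P$, and its heads are the exit intervals of points of $Q$, in both cases those of the chosen length and orientation. Their numbers are read from (3).

By Lemma 3, every resulting arc has length $c_h(p,q)\ge\gamma_H(p,q)$. Conversely, consider a tight hop of this class that lies in $\sigma$ and uses a lane $h$ stored at $\sigma$. By Lemma 3, $(p,q)$ lies in one of the products. The lane belongs to an access interval of $p$ and to an exit interval of $q$. The lanes preceding it in these intervals meet $]p,e]$ and $[z,q[$, respectively. By Lemma 4, $h$ is kept in the corresponding table. So all local tight hops are represented.

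**The remaining hops.** We use the cases and coordinates of Lemma 3. In case (I) every tight hop is local. In the other cases, $\sigma$ is given by bounds on the second coordinate and $\sigma'$ by bounds on the first. In case (III) a tight hop satisfies
$$z_2\le q_2\le p_2=e_2\qquad\text{or}\qquad z_1=q_1\le p_1\le e_1,$$
so it is local as well.

In case (II) let $o$ precede $o'$ on the lane. Then $q_2\ge o_2$ and $p_1\le o_1'$. If the hop is not local, it follows that $q_2>o_2'$ and $p_1<o_1$. Hence $p\in A$ and $q\in A'$, where
$$A=\{y: y_1\le o_1,\ o_2\le y_2\le o_2'\},\qquad A'=\{y: o_1\le y_1\le o_1',\ y_2\ge o_2'\}.$$
Conversely, all $p\in A$ have access points, all $q\in A'$ have exit points, and $q-p\in C$. So $c_h(p,q)\ge\gamma_H(p,q)\ge0$ on $A\times A'$.

Let $c_0$ be the minimum of $u(o-p)$ over $p\in A$, which is attained at a corner of $A$. For this lane, type and segment we add an auxiliary vertex. It receives an arc of length $u(o-p)-c_0$ from each $p\in V\cap A$, and sends an arc of length $u'(q-o)+c_0$ to each $q\in V\cap A'$. By (2), the two lengths add up to $c_h(p,q)$. The first is nonnegative by the choice of $c_0$. The second equals $c_h(p,q)$ for a minimizing corner $p$, so it is nonnegative too.

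To represent these arcs, build a range tree on $V$ for each class, and write each set $V\cap A$ as a union of canonical sets. For a canonical set $P$, sort the auxiliary vertices that use it by $\alpha_h$. They form a table with a single $\alpha$-interval, with $\omega=u(o)-c_0$ and $\beta=0$, and with $\beta$-intervals of length one. The points of $P$ as tails and these vertices as heads form a bundle. The outgoing arcs are treated symmetrically.

**Running time.** There are $O(\delta^2)$ classes. For each class, a point of $V$ lies in $O(\log n)$ slabs and in $O(\log^2n)$ products per slab. Its rays give $O(\log n)$ intervals per slab, each used with $O(\log n)$ tables. The additional intervals of length one fit into the same total, as there are only $O(|V|)$ incidences between $V$ and the curves. So the bundles for local hops have total size $O(\delta^2|V|\log^5n)$, and their tables have total length $O(n\log^3n)$. All other bundles and tables have total size $O(\delta^2|V|\log^2n)$. Constructing them takes at most a logarithmic factor more. Lemma 6 with $S=O(\delta^2n\log^6n)$ completes the proof. □

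## 5 The Weber problem with general gauges

In this section $\gamma$ is any gauge that can be evaluated in constant time. After scaling,
$$\|z\|_\infty\le\gamma(z)\le\kappa\|z\|_\infty$$
for some $\kappa\ge1$. All hidden constants depend only on $\kappa$. For a norm, a linear change of coordinates achieves $\kappa=2$. Reversing paths shows that $\gamma_H(y,x)\le\kappa\,\gamma_H(x,y)$.

Balls of $\gamma_H$ can stretch arbitrarily far along a fast curve, so we cannot simply cover them with candidates. The next lemma shows that it is enough to search near the demand points and the end points.

**Lemma 8.** *Let $R\ge f^*$, $R>0$ and $0<\varepsilon\le1/2$. There are $x'\in\mathbb R^2$ and $p\in D\cup\mathcal E(H)$ with*
$$f_H(x')\le f^*+4\kappa\varepsilon R\qquad\text{and}\qquad\gamma(x'-p)\le3\kappa R/\varepsilon.$$

*Proof.* Let $x^*$ be optimal, and let $D'$ be the set of demand points $a$ with $\gamma_H(a,x^*)\le R/\varepsilon$. The other demand points have total weight at most $\varepsilon$. Let $f'$ be the part of the sum $f_H$ that belongs to $D'$, and let $x'$ be the lexicographically smallest minimizer of $f'$. Then $f'(x')\le f'(x^*)\le R$. Summing
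$$\gamma_H(x^*,x')\le\kappa\,\gamma_H(a,x^*)+\gamma_H(a,x')$$
with the weights of $D'$ gives $\gamma_H(x^*,x')\le4\kappa R$. This proves the bound on $f_H(x')$. It also shows that $\gamma_H(a,x')\le3\kappa R/\varepsilon$ for all $a\in D'$.

Suppose that no point $p$ of $V=D\cup\mathcal E(H)$ satisfies the second bound. Then $x'\notin V$, so $x'$ lies on at most one curve, and not at its end. Let $l$ be the line containing that curve, or any line through $x'$ if there is none.

For $a\in D'$, apply Lemma 2 with $V\cup\{x'\}$ to obtain a shortest path from $a$ to $x'$. By our assumption its last piece is not a walk, nor a hop with exit point in $V$. So it is a hop whose exit point $z$ is interior to its curve. If $z\ne x'$, a hop with the same start, lane and type exists to every point near $x'$. If $z=x'$, it exists to every nearby point of $l$. By (2), its length is affine in the target.

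Hence, on $l$ near $x'$, the function $f'$ is bounded above by an affine function that agrees with it at $x'$. As $x'$ is a minimizer, this affine function is constant. So all nearby points of $l$ are minimizers, contrary to the choice of $x'$. □

**Theorem 9.** *Let $\gamma$ be a fixed gauge as above, let $H$ be plane, and let $0<\varepsilon\le1/2$. A randomized algorithm with running time $O(\varepsilon^{-8}n\log^{10}(n/\varepsilon))$ returns, with probability at least $1-1/n$, a location $x$ with $f_H(x)\le(1+\varepsilon)f^*$.*

*Proof.* It suffices to obtain the factor $1+O(\varepsilon)$.

**The gauge.** Place points $z_i$ on the boundary of $[-1,1]^2$ at spacing at most $\varepsilon/\kappa$, including the corners. Let $\gamma'\ge\gamma$ be the gauge of the convex hull of the points $z_i/\gamma(z_i)$. For $z\in[z_i,z_{i+1}]$,
$$\gamma'(z)\le\max\{\gamma(z_i),\gamma(z_{i+1})\}\le\min\{\kappa,(1+\varepsilon)\gamma(z)\}.$$
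Replacing $\gamma$ by $\gamma'$ thus preserves $\kappa$ and changes all distances by a factor of at most $1+\varepsilon$. So we may assume that $\gamma$ is polyhedral with $\delta=O(1/\varepsilon)$.

**The candidates.** Draw a demand point $a$ according to the weights. With probability at least $1/2$ we have $\gamma_H(a,x^*)\le2f^*$, and then $f_H(a)\le f^*+\gamma_H(x^*,a)\le3\kappa f^*$. Evaluate $O(\log n)$ such points by Theorem 7, and let $R$ be the smallest value. With probability at least $1-1/(2n)$ we have $f^*\le R\le3\kappa f^*$. If $R=0$ we are done.

Otherwise, around each point of $D\cup\mathcal E(H)$, take a grid of spacing $\varepsilon R$ in the square of radius $3\kappa R/\varepsilon$. The union $X$ of these grids has $O(n/\varepsilon^4)$ points. By Lemma 8, its best point $y$ satisfies $f_H(y)\le f^*+5\kappa\varepsilon R$.

**The selection.** Draw $N$ demand points independently according to the weights. Compute their distances to all points of $X$ by Theorem 7, and return a point of $X$ with the smallest sum.

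Let $z\in X$ satisfy $f_H(z)>(1+\varepsilon)f_H(y)$. For a random demand point $a$, the difference $\gamma_H(a,z)-\gamma_H(a,y)$ has mean $f_H(z)-f_H(y)\ge\varepsilon f_H(z)/2$. Its absolute value is at most
$$\max\{\gamma_H(y,z),\gamma_H(z,y)\}\le\kappa\big(f_H(y)+f_H(z)\big)\le2\kappa f_H(z).$$
By Hoeffding's inequality, $z$ is returned with probability at most $\exp(-N\varepsilon^2/(32\kappa^2))$. So $N=O(\varepsilon^{-2}\log(n/\varepsilon))$ excludes all such $z$ with probability at least $1-1/(2n)$. Each of the $N$ distance computations takes time $O(\varepsilon^{-6}n\log^9(n/\varepsilon))$. □

## 6 The case of exact Euclidean distances

For the Euclidean norm every lane may have its own critical directions, so the classes of Section 4 do not help. Lemma 3 nevertheless leads to a subquadratic algorithm.

We write $O^*$ for bounds that hold up to a factor $n^\theta$, for every fixed $\theta>0$. We use four known results, in which $N$ is polynomial in $n$.

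- **(T1)** A set of $n$ points can be split in time $O^*(n)$ into $O(r)$ groups of $O(n/r)$ points, each contained in a possibly degenerate triangle, such that every line crosses $O(\sqrt r)$ triangles. Here a line *crosses* a set if it meets it without containing it [18].
- **(T2)** The incidences between $n$ points and $N$ convex polygons with boundedly many sides can be written as a union of products of total size $O^*(N^{2/3}n^{2/3}+N+n)$, within the same time [1]. The size of a product is the sum of the sizes of its factors.
- **(T3)** The minimum of $n$ affine functions on $\mathbb R^4$ can be evaluated at $N$ points in time $O^*(N^{2/3}n^{2/3}+N+n)$. This is the trade-off for ray shooting in a convex polyhedron in $\mathbb R^5$ [19].
- **(T4)** Consider all arcs from a set of tails to a set of heads. Suppose their lengths are Euclidean distances, or have the form $a+\langle y,y'\rangle+a'$ with $a\in\mathbb R$, $y\in\mathbb R^2$ depending on the tail and $a',y'$ on the head. Then Dijkstra's algorithm can process these arcs, if nonnegative, in amortized time $O^*(1)$ per tail and head. As in [9], this follows from dynamic lower envelopes [2] and the dynamic closest pair method of [12].

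**Theorem 10.** *Let $\gamma$ be the Euclidean norm and let $H$ be a plane set of segments. Suppose that the speed factors and the coordinates of $x$, $D$ and $\mathcal E(H)$ are quotients of integers with at most $k$ bits. Then all distances $\gamma_H(x,a_m)$, and hence $f_H(x)$, can be computed exactly in time $O(k^2n^{1.96})$.*

*Proof.* Let $V=D\cup\{x\}\cup\mathcal E(H)$. As in Theorem 7, we represent all walks and tight hops by nonnegative arcs that never undercut $\gamma_H$. Walks are covered by (T4). Each lane and type has a single cone $C_h$, given by case (I) of Lemma 3 if $d=d'$ and by case (II) otherwise.

**Anchors.** An *anchor* is a pair of a point of $V$ and a lane. For an anchor we represent all hops on the lane that start or end at the point. For a fixed type, the other ends of these hops range over a half-strip, and by (2) the length is affine in the other end. By (T2) and (T4), $N$ anchors cost time $O^*(N^{2/3}n^{2/3}+N+n)$.

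**Groups.** Apply (T1) to $V$ with $r=n^{1/8}$. A lane determines five lines: its own line, and the lines through its end points in its critical directions. We anchor the lane at all points of every group whose triangle is crossed by one of these lines. This gives $O(n^{31/16})$ anchors. In any other group, for each type, either all points have access points or none has. The same holds for exit points.

It remains to treat, for each type and each of the $O(n^{1/4})$ pairs of groups $P,Q$, the hops from $P$ to $Q$ on a set $H'$ of lanes on which all of $P$ has access points and all of $Q$ has exit points. Fix such a type and pair.

**Sectors.** Cut the plane into $O(n^{3/16})$ closed sectors at the origin, bounded by critical directions and the four coordinate half-axes. We do this so that the interior of each sector contains critical directions of $O(n^{13/16})$ lanes. For a sector $S$, we first treat the lanes $h\in H'$ with $S\subseteq C_h$. By Lemma 5, the pairs in $P\times Q$ with $q-p\in S$ are a union of products $P'\times Q'$ of total size $O^*(n^{7/8})$. By Lemma 3, $c_h\ge\gamma_H$ on these products.

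The products of size at most $n^{3/8}$ contain $O^*(n^{5/4})$ pairs. For each pair we compute $\min_hc_h(p,q)$ by (T3) and add it as an arc. This takes time $O^*(n^{3/2})$.

There are $O^*(n^{1/2})$ larger products. For each of them and each lane we add an auxiliary vertex with arcs of lengths $u(o-p)-c_0$ and $u'(q-o)+c_0$. Here $c_0=\min_{p\in P'}u(o-p)$ is found on the convex hull of $P'$. As before, the arcs are nonnegative, and by (T4) they cost time $O^*(n^{3/2})$. Summed over all pairs of groups and all sectors, the time is $O^*(n^{31/16})$.

**The remaining hops.** Consider a tight hop on $h\in H'$ with $q-p\in S$ and $S\not\subseteq C_h$. Since $b>0$, the vector $q-p$ is interior to $C_h$. So a boundary ray of $C_h$ runs through the interior of $S$. This ray has direction $d$ or $d'$. The only other possibility, $-d$ in case (I), is excluded because $q-p$ then forms an acute angle with $d$, and $S$ lies in a quadrant. We treat the case that $d=d^+$ is interior to $S$. The other cases follow by reflecting the plane and reversing paths.

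Put $\mu=\sqrt{1-\lambda^2}$ and $\Delta=\|q-p\|_2$, and let $\varphi$ be the counterclockwise angle from $q-p$ to $d^+$. Put $\tau=t$ if $d'=d^-$, and $\tau=0$ if $d'=d^+$. Thus $\tau$ depends only on the lane and on $q$, and is affine in $q$. Taking the scalar product and the determinant of (1) with $d^+$ gives, for every lane of $H'$,
$$c_h(p,q)=\Delta\cos\varphi+2\mu^2\tau,\qquad \mu b=\Delta\sin\varphi-2\lambda\mu\tau. \tag{4}$$

Assign to each sector a power of two $w$ such that its angle lies in $]w/3,w]$. Let $\rho$ be a power of two with $\rho\le\Delta\le2\rho$. There are $O(k)$ possible values of $\rho$. There are also $O(k)$ values of $w$, since the sine of a sector's angle is a nonzero algebraic number of bounded degree and height $2^{O(k)}$.

Call a sector *active* for $(q,\rho)$ if its interior contains the direction $d^+$ of a lane of $H'$ with
$$2\mu^2\tau\le\rho w^2\qquad\text{and}\qquad2\lambda\mu\tau\le2\rho w. \tag{5}$$
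Our tight hop has $0<\varphi\le w$, $b>0$ and $c_h(p,q)<\Delta$. By (4), its sector $S$ is active and $c_h(p,q)\ge\Delta-\rho w^2$.

We claim that $S$ is one of the last 13, in counterclockwise order, among the active sectors that have the same $w$ and lie in the same quadrant. Otherwise one of these sectors follows $S$ with at least 12 others in between. A lane $g$ satisfying (5) for that sector has $4w<\varphi_g\le\pi/2$. Therefore
$$\Delta\sin\varphi_g\ge\tfrac2\pi\rho\varphi_g>2\rho w,\qquad \Delta(1-\cos\varphi_g)\ge\tfrac4{\pi^2}\rho\varphi_g^2>6\rho w^2.$$
By (4) and (5), the lane $g$ carries a hop from $p$ to $q$ of length less than $\Delta-5\rho w^2$. This contradicts tightness and proves the claim.

So for each $q\in Q$, each $\rho$, each $w$ and each quadrant, we take the last 13 active sectors and anchor at $q$ all lanes whose direction $d^+$ is interior to one of them. Over all pairs of groups this gives
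$$O(n^{1/8}\cdot n\cdot k^2\cdot n^{13/16})=O(k^2n^{31/16})$$
anchors. For a fixed sector and a fixed $\rho$, condition (5) bounds one affine function of $q$ per lane. So activity is tested by point location in a lower envelope of planes, and all tests together take time $O^*(kn^{21/16})$.

All tight hops are now represented. The anchors dominate the running time, which is $O^*(k^2n^{47/24})$. Since $47/24<1.96$, the theorem follows. □

## 7 Conclusion

For plane networks of high-speed curves, quadratically many access points may be needed, but they do not have to be listed. With a fixed polyhedral gauge, exact single-source distances can be computed in near-linear time, whatever the directions and speeds of the curves. With any fixed gauge and fixed accuracy, the Weber problem can be solved approximately in randomized near-linear time. We have not tried to reduce the exponents of $\log n$ and $1/\varepsilon$.

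Three questions remain. Our exact Euclidean algorithm is only slightly subquadratic and depends on the bit length, and we do not know whether near-linear time is possible. Our bounds count every crossing of the given curves, and it would be useful to avoid this. Finally, Theorem 9 does not return an exact optimum, and it is open whether the implicit graph of Section 4 also speeds up the exact Weber problem.
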